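# A One-Example Exchange Proof of the Information Theoretic Characterization of the VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a simpler proof of a theorem of Alabdulmohsin (2018): under the Axiom of Choice, a concept class admits an empirical risk minimization (ERM) rule with a vanishing learning capacity if and only if its VC dimension is finite. We replace one training example and add two optimality inequalities. Because error counts are integers, this shows that the information carried by the least empirical risk minimizer about a training example is at most twice its ordinary generalization gap. The theorem then follows from textbook estimates of that gap, whose proofs we include. As applications, we remove the logarithmic factor from the known capacity bound, prove a matching lower bound, and obtain a fast rate for realizable distributions.

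## 1. Introduction

Let $\mathcal H$ be a non-empty hypothesis space, $\mathcal Z$ a domain, and $f:\mathcal H\times\mathcal Z\to\{0,1\}$ a loss. Given a sample $S=(z_1,\dots,z_m)$ drawn i.i.d. from a distribution $\mathcal D$, an ERM rule $\mathcal L$ returns

$$\hat h=\mathcal L(S)\in\arg\min_{h\in\mathcal H}\Big\{F_S(h)=\frac1m\sum_{i=1}^m f(h,z_i)\Big\}. \tag{1}$$

Write $F(h)=\mathbb E_{z\sim\mathcal D}[f(h,z)]$ for the true risk. Classical learning theory measures over-fitting by the *generalization gap*

$$R=\mathbb E\big[F(\hat h)-F_S(\hat h)\big]. \tag{2}$$

A more demanding measure was introduced by Alabdulmohsin (2015). It asks whether any test, and not only the loss $f$, can use $\hat h$ to tell a training example from a fresh one.

**Definition 1 (Learning Capacity).** *Let $\hat z$ be a uniformly chosen entry of $S$, and let $z'\sim\mathcal D$ be independent of everything else. The variational information between $\hat h$ and $\hat z$ is the total variation distance*

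$$\mathcal J(\hat h;\hat z)=\sup_{E\subseteq\mathcal H\times\mathcal Z}\big|\mathbb P\{(\hat h,z')\in E\}-\mathbb P\{(\hat h,\hat z)\in E\}\big|. \tag{3}$$

*The learning capacity is $C(\mathcal L)=\sup_{\mathcal D}\mathcal J(\hat h;\hat z)$.*

Choosing $E=\{(h,z):f(h,z)=1\}$ shows that every learning rule satisfies

$$R\le \mathcal J(\hat h;\hat z). \tag{4}$$

Our subject is the following characterization, which is Theorem 5 of (Alabdulmohsin, 2018).

**Theorem 1 (Alabdulmohsin, 2018).** *Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,+1\}$, and let $f(h,(x,y))=\mathbb I\{h(x)\ne y\}$. Under the Axiom of Choice, some ERM rule for $\mathcal H$ has $C(\mathcal L)\to0$ as $m\to\infty$ if and only if $\mathcal H$ has a finite VC dimension.*

The difficulty is that (4) has no converse for general ERM rules. A rule can encode the sample in its choice among tied minimizers, and its capacity can then be close to 1 even in VC dimension one (Alabdulmohsin, 2018, Proposition 1). Alabdulmohsin's remedy, which we keep, is to break ties by a well-ordering of $\mathcal H$. For VC dimension $d\le m$, Theorem 3 of that paper gives

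$$C(\mathcal L)\le\frac3{\sqrt m}+\sqrt{\frac{1+d\log(2em/d)}{m}}. \tag{5}$$

The known approach to such bounds is to count the outputs of the rule on a double sample. In the version of Steinke & Zakynthinou (2020), one first proves a global consistency property of the rule. This property and Sauer's lemma bound a conditional mutual information by $d\log m+2$. A change of measure then converts that bound into a guarantee for every bounded loss.

Our proof comes from algorithmic stability instead. Adding the optimality inequalities of two neighboring samples is the standard way to analyze strongly convex objectives (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2009), and the replace-one formula for $R$ is also due to Bousquet & Elisseeff (2002). For ERM, Kutin & Niyogi (2002) and Mukherjee et al. (2006) relate generalization to the stability of the *loss* at the altered example. Kutin & Niyogi also show that the *hypothesis* itself rarely changes in special cases, such as maximum margin hyperplanes, and that this can fail for ERM in VC dimension one. Our observation is that a fixed tie-breaking order and an integer-valued loss make the first kind of stability imply the second.

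## 2. Contributions

The first contribution is a converse to (4) for the least empirical risk minimizer:

$$\mathcal J(\hat h;\hat z)\le 2R.$$

It holds for every 0-1 loss class, distribution, and sample size. Its proof takes a few lines and uses one extra example. It needs no count of the rule's outputs, no entropy, and no change of measure.

After this step, Theorem 1 is a statement about the ordinary gap $R$. The classical bound on $R$ does not address the difficulty described above, since it also holds for the rules that encode their samples. Nor can it be avoided, since by (4) any proof of Theorem 1 shows that $R$ vanishes. This bound is the part that we share with the earlier proofs, and we claim no novelty for it. We prove it in full, so that our proof of Theorem 1 quotes only Sauer's lemma and the well-ordering theorem.

Second, any estimate of $R$ now becomes an estimate of the variational information. In particular, the capacity of the least ERM rule on a concept class is $\Theta(\sqrt{d/m})$ for $m\ge d$. For completeness, we also recover the numerical constants in (5). That last calculation uses the earlier counting idea and plays no part in the proof of Theorem 1.

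## 3. Notation

We write $\mathbb I\{\cdot\}$ for an indicator and $\log$ for the natural logarithm. As is implicit in (Alabdulmohsin, 2018), the loss, the learning rules, and the sets $E$ in (3) are taken to be measurable.

Let $\Pi(n)$ be the largest number of distinct vectors $(f(h,z_1),\dots,f(h,z_n))$, $h\in\mathcal H$, over all choices of $n$ points. The VC dimension $d$ is the supremum of those $n$ with $\Pi(n)=2^n$. For the misclassification loss, this is the usual VC dimension of the concept class, because fixed labels only flip coordinates.

Sauer's lemma (Sauer, 1972; see also Shalev-Shwartz & Ben-David, 2014) states that

$$\Pi(n)\le(en/d)^d\qquad\text{for } n\ge d\ge1. \tag{6}$$

If $d=0$, then $\Pi(n)=1$ for all $n$.

## 4. Least Empirical Risk Minimization of 0-1 Loss Classes

Under the Axiom of Choice, $\mathcal H$ has a well-ordering. Fix any well-ordering $\preceq$. Since $F_S$ takes finitely many values, it has minimizers. The *least ERM rule* returns the $\preceq$-least of them.

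### 4.1. The Exchange Inequality

We begin with a deterministic fact.

**Lemma 1.** *Let $h$ and $h'$ be the least empirical risk minimizers of $S=(z_1,z_2,\dots,z_m)$ and $S'=(z_1',z_2,\dots,z_m)$, respectively. Then*

$$\mathbb I\{h\ne h'\}\le f(h',z_1)-f(h,z_1)+f(h,z_1')-f(h',z_1'). \tag{7}$$

*Proof.* The right-hand side equals

$$m\big[F_S(h')-F_S(h)\big]+m\big[F_{S'}(h)-F_{S'}(h')\big],$$

because the shared examples cancel. This is a sum of two non-negative integers. If it is zero, then $h'$ also minimizes $F_S$ and $h$ also minimizes $F_{S'}$. In that case $h\preceq h'$ and $h'\preceq h$, so $h=h'$. ∎

Taking expectations gives the converse to (4).

**Theorem 2.** *For every 0-1 loss, every distribution, and every $m\ge1$, the least ERM rule satisfies*

$$R\le\mathcal J(\hat h;\hat z)\le2R.$$

*Proof.* The first inequality is (4). For the second, draw $z_1',z_1,\dots,z_m$ i.i.d. from $\mathcal D$ in Lemma 1. The rule ignores the order of its sample. Therefore:

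- $(h,z_1)$ and $(h',z_1')$ are distributed as $(\hat h,\hat z)$;
- $(h',z_1)$ and $(h,z_1')$ are distributed as $(\hat h,z')$.

Hence the right-hand side of (7) has expectation $2R$. For any $E$,

$$\big|\mathbb I\{(h',z_1)\in E\}-\mathbb I\{(h,z_1)\in E\}\big|\le\mathbb I\{h\ne h'\}.$$

Applying (7) and taking expectations, the two probabilities in (3) differ by at most $2R$. ∎

### 4.2. The Generalization Gap

It remains to recall when $R$ vanishes. The upper bound is the symmetrization argument of Vapnik & Chervonenkis (1971), finished with an exponential moment as in (Massart, 2000).

**Proposition 1.** *Every rule $\mathcal L:\mathcal Z^m\to\mathcal H$ satisfies $R^2\le 2\log\Pi(2m)/m$.*

*Proof.* Draw an independent sample $(z_1',\dots,z_m')$ and put $a_i(h)=f(h,z_i')-f(h,z_i)$, so that $mR=\mathbb E\sum_i a_i(\hat h)$. Draw independent uniform signs $\sigma_i$, and swap $z_i$ with $z_i'$ whenever $\sigma_i=-1$. Let $h_\sigma$ be the output on the swapped training sample. Swapping preserves the joint distribution of the two samples, so $mR=\mathbb E\langle\sigma,a(h_\sigma)\rangle$.

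Once the two samples are fixed, $a(h)$ ranges over at most $\Pi(2m)$ vectors in $[-1,1]^m$. For every real $t$, each such vector $a$ has $\mathbb E_\sigma e^{t\langle\sigma,a\rangle}=\prod_i\cosh(ta_i)\le e^{t^2m/2}$. Using Jensen's inequality and then summing over these vectors,

$$e^{tmR}\le\mathbb E\,e^{t\langle\sigma,a(h_\sigma)\rangle}\le\Pi(2m)\,e^{t^2m/2}.$$

Take $t=R$. ∎

The lower bound is the familiar random-label argument. With $n=d$, it gives Theorem 4 of (Alabdulmohsin, 2018).

**Proposition 2.** *In the setting of Theorem 1, suppose that $\mathcal H$ shatters $n\ge1$ points. Then every ERM rule, deterministic or randomized, has $C(\mathcal L)\ge\frac12(1-\frac1n)^m$.*

*Proof.* Let $x_1,\dots,x_n$ be shattered, and let $\mathcal D$ be uniform on $\{x_1,\dots,x_n\}\times\{-1,+1\}$. Let $w_j$ be the sum of the training labels observed at $x_j$. For every $h$,

$$F(h)=\frac12,\qquad F_S(h)=\frac12-\frac1{2m}\sum_{j=1}^n h(x_j)\,w_j.$$

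By shattering, an empirical risk minimizer makes the last sum equal to $\sum_j|w_j|$. So (4) yields

$$C(\mathcal L)\ge R=\frac n{2m}\,\mathbb E|w_1|. \tag{8}$$

Finally, $|w_1|=1$ when $x_1$ is drawn exactly once, which has probability $\frac mn(1-\frac1n)^{m-1}\ge\frac mn(1-\frac1n)^m$. ∎

### 4.3. Characterization of the VC Dimension

*Proof of Theorem 1.* Suppose that $d$ is finite. By Theorem 2 and Proposition 1, the least ERM rule has

$$C(\mathcal L)\le\sqrt{\frac{8\log\Pi(2m)}m},$$

which tends to zero by Sauer's lemma.

Suppose that $d$ is infinite. Letting $n\to\infty$ in Proposition 2 gives $C(\mathcal L)\ge\frac12$ for every ERM rule and every $m$. ∎

**Remark 1.** As in the original paper, the sufficiency part applies to every 0-1 loss class and every well-ordering. Only the converse uses binary classification.

**Remark 2.** Whenever the event $\{h\neq h'\}$ is measurable, the proof of Theorem 2 also gives $\mathbb P\{h\ne h'\}\le2R$. Thus, on a class of finite VC dimension, resampling one example of a large sample usually leaves the output exactly as it was.

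## 5. Applications

Nothing in this section is needed for Theorem 1. Throughout, $\mathcal L$ is the least ERM rule of a 0-1 loss class with $1\le d\le m$, unless stated otherwise. (When $d=0$, this rule is constant and its capacity is zero.)

### 5.1. The Optimal Order of the Capacity

The classical chaining bound states that, for an absolute constant $K$ and every distribution,

$$\mathbb E\sup_{h\in\mathcal H}|F(h)-F_S(h)|\le K\sqrt{d/m} \tag{9}$$

(Vershynin, 2018, Theorem 8.3.23). In this subsection, we make the usual assumption that the supremum is measurable.

**Corollary 1.** *The least ERM rule has $C(\mathcal L)\le2K\sqrt{d/m}$. In the setting of Theorem 1, every ERM rule has $C(\mathcal L)\ge\frac14\sqrt{d/m}$.*

*Proof.* The upper bound follows from Theorem 2 and (9).

For the lower bound, use (8) with $n=d$, and write $\mu=m/d\ge1$. The variable $w_1$ is a sum of $m$ independent symmetric variables whose second and fourth moments equal $1/d$. Hence $\mathbb Ew_1^2=\mu$ and $\mathbb Ew_1^4\le\mu+3\mu^2\le4\mu^2$. By Hölder's inequality,

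$$\mathbb E|w_1|\ge\frac{(\mathbb Ew_1^2)^{3/2}}{(\mathbb Ew_1^4)^{1/2}}\ge\frac{\sqrt\mu}2.$$

So (8) gives $C(\mathcal L)\ge1/(4\sqrt\mu)$. ∎

By contrast, the conditional mutual information of ERM rules cannot in general be bounded by a function of $d$ alone (Haghifam et al., 2021, Theorem 4.4). The logarithm therefore cannot be removed just by improving the estimate $d\log m+2$ mentioned in the introduction.

### 5.2. Realizable Distributions

Theorem 2 holds for each distribution separately, so it also transfers fast rates.

**Corollary 2.** *If $F(h^\star)=0$ for some $h^\star\in\mathcal H$, then*

$$\mathbb EF(\hat h)\le\mathcal J(\hat h;\hat z)\le2\,\mathbb EF(\hat h)\le\frac4m\log_2\big(2e\,\Pi(2m)\big).$$

*Proof.* Here $F_S(\hat h)=0$ almost surely, so $R=\mathbb EF(\hat h)$, and Theorem 2 gives the first two inequalities. A rule with zero training error satisfies $\mathbb P\{F(\hat h)>\epsilon\}\le\min\{1,\,2\Pi(2m)2^{-\epsilon m/2}\}$ for all $\epsilon>0$ (Blumer et al., 1989). Integrating over $\epsilon$ gives the third. ∎

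### 5.3. Numerical Constants

Corollary 1 improves on (5) when $m/d$ is large. The explicit bound of Section 4.3, however, is weaker than (5) by a constant factor. To cover all $m\ge d$, we return to the counting idea of the earlier proofs and use a larger auxiliary sample, as in (Catoni, 2004). We need Hoeffding's lemma: a centered random variable $\xi$ with values in an interval of length one satisfies $\mathbb Ee^{t\xi}\le e^{t^2/8}$ for all real $t$ (Hoeffding, 1963).

**Proposition 3.** *The least ERM rule has $C(\mathcal L)\le\sqrt{d\log(2em/d)/m}$. In particular, (5) holds.*

*Proof.* Fix a set $E$ with indicator $l$, and let $g=\mathbb E\,l(\hat h,z')-\mathbb E\,l(\hat h,\hat z)$. Draw an $m\times8$ array $(z_{ij})$ i.i.d. from $\mathcal D$. Form $S$ by choosing one entry $z_{i,u_i}$ from each row, uniformly and independently. Put

$$X(h)=\sum_{i=1}^m\Big(\frac18\sum_{j=1}^8l(h,z_{ij})-l(h,z_{i,u_i})\Big).$$

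The unchosen entries are independent of $S$, so $\mathbb EX(\hat h)=\frac78mg$.

Now fix the array. If two possible outputs have the same $f$-values on it, then each minimizes the empirical risk whenever the other does, so leastness makes them equal. Thus there are at most $\Pi(8m)$ possible outputs. As in Proposition 1, Jensen's inequality and Hoeffding's lemma give

$$e^{7tmg/8}\le\Pi(8m)\,e^{t^2m/8}.$$

Take $t=7g/2$, and write $r=m/d$ and $x=\log(2er)$. By (6),

$$g^2\le\frac{32}{49}\cdot\frac{x+\log4}{r}.$$

We must show that $g^2\le x/r$. If $r\ge2.6$, then $x>2.64>\frac{32}{17}\log4$, and the claim follows from the last display. If $1\le r\le2.6$, then $x>r$, because $x-r$ decreases in $r$ and is positive at $r=2.6$. The claim then follows from $|g|\le1$. ∎

## 6. Conclusion

In this paper, we showed that the variational information of the least empirical risk minimizer lies between its generalization gap and twice that gap. The proof compares two samples that differ in one example. This reduces Alabdulmohsin's characterization of the VC dimension to classical facts about a single loss, and it determines the capacity of the least ERM rule on a concept class up to an absolute constant.
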